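# Turing Completeness of Rule-Based and Moderate Conditionalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerwald and Beierle showed that each Turing machine can be built into a revision operator satisfying the Darwiche-Pearl postulates. We show that no purpose-built operator is needed. We consider AGM revision operators on ranking functions that preserve rank differences among the models of the input and among its non-models. If the posterior firmness of the input is any function of its prior firmness, and the finite signature is large enough for that function, then the operator simulates all Turing machines under one periodic sequence of inputs. Moreover, over three variables, a single finite program that branches on the agent's beliefs simulates all Turing machines with every such operator that adopts new beliefs with bounded firmness. Only the start state depends on the bound. Both results cover Darwiche and Pearl's own operator.

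## 1 Introduction

An agent who keeps revising her beliefs carries information from one change to the next, and it is natural to ask how much she can compute in this way. The complexity of given finite sequences of revisions has been studied (Liberatore 1997; Schwind et al. 2020), as has the expressiveness of representations of epistemic states (Schwind, Konieczny, and Pino Pérez 2022; 2026). In dynamic epistemic logic, iterated updates are Turing complete (Klein and Rendsvig 2017).

The closest earlier result is due to Sauerwald and Beierle (2022): for every Turing machine *there exists* an operator that satisfies the postulates of Darwiche and Pearl (1997) and simulates the machine. Their operator decodes a configuration from the ranks and consults the machine's transition function. This leaves open whether operators designed for belief revision can compute.

We replace their existence statement by statements about *all* operators in two classes. Both classes consist of *conditionalizing* operators, which shift the models and the non-models of the input as two rigid blocks. Theorem 10 has three parts.

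- Every conditionalizing operator whose posterior firmness is a function $g$ of the prior firmness is Turing complete. As in the earlier result, the inputs form one fixed loop with one halting test. The loop and the required signature size depend on $g$, but not on the machine.
- Over three variables, one finite branching program works for all conditionalizing operators that adopt new beliefs with bounded firmness. The firmness may vary arbitrarily below the bound, and the start state depends on the bound.
- With branching, the two variables used by Sauerwald and Beierle suffice for Darwiche and Pearl's own operator.

In each part the machine is encoded only in the start state. We also show that the assumptions on firmness cannot simply be dropped, and that the Darwiche-Pearl postulates cannot replace conditionalization.

## 2 Formal Background

We fix a finite non-empty propositional signature $\Sigma$ with set of worlds $\Omega$, and write $[\![\alpha]\!]$ for the models of a formula $\alpha$. For $S\subseteq\Omega$, let $\varphi(S)$ be a formula whose set of models is $S$. A formula is *contingent* if it has a model and a non-model.

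A *ranking function* (Spohn 1988) is a map $\kappa:\Omega\to\mathbb N_0$ that takes the value $0$. We put $[\![\kappa]\!]=\kappa^{-1}(0)$ and $\mathrm{Bel}(\kappa)=\{\alpha\mid[\![\kappa]\!]\subseteq[\![\alpha]\!]\}$. The rank $\kappa(\alpha)$ of a consistent formula is the least rank of its models. The *firmness* of a contingent formula is
$$\tau_\kappa(\alpha)=\kappa(\neg\alpha)-\kappa(\alpha).$$
It is positive exactly when $\alpha\in\mathrm{Bel}(\kappa)$. For a condition $C$, we write $[C]$ for $1$ if $C$ holds and for $0$ otherwise.

## 3 Iterated Revision of Ranking Functions

Following Sauerwald and Beierle, we identify consistent epistemic states with ranking functions. Only contingent inputs will occur, so an *operator* $\star$ maps a ranking function $\kappa$ and a contingent formula $\alpha$ to a ranking function $\kappa\star\alpha$. It is an *AGM revision operator* (Alchourrón, Gärdenfors, and Makinson 1985) if $[\![\kappa\star\alpha]\!]$ always consists of the models of $\alpha$ of least $\kappa$-rank.

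By the representation theorem of Darwiche and Pearl (1997), such an operator satisfies their postulates (DP1)–(DP4) if every revision by $\alpha$ preserves

- the order among the models of $\alpha$,
- the order among the non-models of $\alpha$, and
- each strict or weak inequality that places a model below a non-model.

We use the quantitative versions of the first two conditions, with the names that Sauerwald and Beierle give them.

**Definition 1.** An AGM revision operator $\star$ is *conditionalizing* if
$$(\kappa\star\alpha)(\omega)-(\kappa\star\alpha)(\omega')=\kappa(\omega)-\kappa(\omega')$$
holds (Q1) for all $\omega,\omega'\in[\![\alpha]\!]$ and (Q2) for all $\omega,\omega'\in[\![\neg\alpha]\!]$.

Each revision by such an operator is a Spohn conditionalization, and the operator chooses only the posterior firmness.

**Proposition 2.** *Let $\star$ be conditionalizing and let $e=\tau_{\kappa\star\alpha}(\alpha)$. Then $e\ge1$ and*
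$$(\kappa\star\alpha)(\omega)=\begin{cases}\kappa(\omega)-\kappa(\alpha)&\text{if }\omega\models\alpha,\\ \kappa(\omega)-\kappa(\neg\alpha)+e&\text{otherwise.}\end{cases}\tag{1}$$
*If $e\ge\tau_\kappa(\alpha)$ for all $\kappa$ and $\alpha$, then $\star$ satisfies (DP1)–(DP4).*

*Proof.* By (Q1) and (Q2), each of the two blocks is shifted by a constant. By the AGM condition, the least posterior rank of a model is $0$ and that of a non-model is positive. This gives (1). Relative to the models, the non-models move up by $e-\tau_\kappa(\alpha)$, which gives the last claim. ∎

If a construction needs fewer than $|\Omega|$ worlds, we make the surplus worlds copies of a used world: they get its start rank and satisfy the same inputs. By (1) they always share its rank, so we ignore them.

## 4 Turing Completeness

We first prepare suitable machine models, then define the two classes of operators, and finally realize the machines by revisions.

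### 4.1 Computability Theory

Fix effective numberings of words and of pairs $\langle T,\gamma\rangle$ of a Turing machine and an input word. Let $U$ be the partial computable function on $\mathbb N_0$ that maps $\langle T,\gamma\rangle$ to the output of $T$ on $\gamma$. Its domain is undecidable.

A *counter machine* has finitely many counters over $\mathbb N_0$, finitely many states, and rules $(q,o,q')$ leading from state $q$ to state $q'$. The operation $o$ is an increment $c{+}$, a decrement $c{-}$, or a test $c{=}0$ or $c{>}0$. There is a start state, and there is a halting state that no rule leaves.

The machine is *deterministic* if any two distinct rules with the same source are the opposite tests of one counter. It is *reversible* if the same holds for rules with the same target. It *computes* $U$ if, started with $x$ in the first counter and $0$ in the others, it halts with $U(x)$ in the first counter when $U(x)$ is defined, and runs forever otherwise. In particular, it never decrements an empty counter.

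**Proposition 3** (Minsky 1967, Chapter 14). *There is a deterministic two-counter machine that, started with $(2^x,0)$, halts with $(2^{U(x)},0)$ if $U(x)$ is defined and runs forever otherwise.*

With a third counter, repeated doubling and halving convert between $x$ and $2^x$. Hence a deterministic three-counter machine computes $U$.

For some of our operators, revision by a fixed formula is injective, so a fixed loop cannot erase information. We therefore need reversible machines. The next result is due to Morita (1996) and rests on Bennett's (1973) idea of recording the history. We include a proof of the form we use.

**Proposition 4.** *Some deterministic reversible counter machine computes $U$.*

*Proof.* Take a deterministic machine computing $U$ and add counters $h,h'$. Consider a state $q$ with $m\ge1$ incoming rules, numbered $0,\dots,m-1$. Introduce new states $u_j,v_j,r_j$ for $0\le j<m$, and redirect rule $j$ to $u_j$. Add the following paths, each through fresh intermediate states:
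$$u_j\xrightarrow{h'=0}v_j,\qquad v_j\xrightarrow{h>0,\ h-,\ h'+,\ h'>0}v_j,\qquad v_j\xrightarrow{h=0}r_j,$$
$$r_j\xrightarrow{h+,\ h>0}r_{j-1}\ \ (j\ge1),\qquad r_0\xrightarrow{h'>0,\ h'-,\ h+,\ h>0}r_{m-1},\qquad r_0\xrightarrow{h'=0}q.$$
From $u_j$ with $(h,h')=(H,0)$, the machine reaches $q$ with $(h,h')=(mH+j,0)$ and all other counters unchanged. After doing this for every original state with incoming rules, the machine is still deterministic and still computes $U$.

Only the states $v_j$ and $r_j$ now have more than one incoming rule. The former are entered by the opposite tests of $h'$, and the latter by the opposite tests of $h$. ∎

Next we remove branching. A *gate* on registers $y_1,\dots,y_k$ is an assignment $y_j\leftarrow y_j\pm[y_i>0]$ with $i\ne j$. We say that it *tests* $y_i$.

**Proposition 5.** *There are $k$ registers, including $y_{\rm halt}$ and $y_{\rm out}$, start values computable from $x$, and a finite sequence $G$ of gates whose first gate tests $y_{\rm halt}$, such that the following holds. The process "while $y_{\rm halt}=0$, execute $G$" never makes a register negative. It stops if and only if $U(x)$ is defined, and then $y_{\rm out}=U(x)$.*

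*Proof.* Take the machine of Proposition 4. The registers are its counters, a register $y_q$ for each state, a register $y_\rho$ for each rule, a scratch register $w$, and a register with constant value $1$. The first counter is $y_{\rm out}$, and the register of the halting state is $y_{\rm halt}$. Between executions of $G$, we have $y_q=1$ for the current state, while the other state registers, all $y_\rho$, and $w$ are $0$.

For a rule $\rho=(q,o,q')$, let $\mathrm{pre}(\rho)$ say that $y_q>0$ and, if $o$ is a test, that $o$ holds. Define $\mathrm{post}(\rho)$ likewise, with $q'$ in place of $q$. The sequence $G$ begins with $w\leftarrow w+[y_{\rm halt}>0]$, which has no effect while $y_{\rm halt}=0$. Three phases follow.

1. For every $\rho$, add $[\mathrm{pre}(\rho)]$ to $y_\rho$.
2. For every $\rho=(q,o,q')$, subtract $[y_\rho>0]$ from $y_q$ and add it to $y_{q'}$. If $o$ is $c{\pm}$, also execute $c\leftarrow c\pm[y_\rho>0]$.
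3. For every $\rho$, subtract $[\mathrm{post}(\rho)]$ from $y_\rho$.

By determinism, Phase 1 marks exactly the rule $\rho$ that the machine applies next. Phase 2 executes it, and then $\mathrm{post}(\rho)$ holds. By reversibility, any other rule with the same target is the opposite test, so its postcondition fails. Thus Phase 3 removes the mark and does nothing else.

It remains to express Phases 1 and 3 by gates. Since $[y=0]=1-[y>0]$, two gates, one of them testing the constant register, add or subtract $[y=0]$. We execute the adding gate first, which avoids negative intermediate values. Each pre- or postcondition is a conjunction of at most two tests. We add the number of failing conjuncts to $w$, execute $y_\rho\leftarrow y_\rho\pm[w=0]$, and subtract that number from $w$ again. ∎

From now on, $k$ denotes the absolute constant of Proposition 5.

### 4.2 Rule-Based and Moderate Operators

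**Definition 6.** An AGM revision operator $\star$

- *follows the firmness rule* $g:\mathbb Z\to\{1,2,\dots\}$ if $\tau_{\kappa\star\alpha}(\alpha)=g(\tau_\kappa(\alpha))$ for all $\kappa$ and $\alpha$;
- is *$B$-moderate*, for an integer $B\ge1$, if $\tau_{\kappa\star\alpha}(\alpha)\le B$ whenever $\alpha\notin\mathrm{Bel}(\kappa)$ and $\kappa(\alpha)\le B$.

By (1), every $g$ determines one conditionalizing operator $\star_g$ over each signature. Some examples are:

- Darwiche and Pearl's own operator, with $g(\tau)=\max(\tau,0)+1$;
- reinforcement with a fixed evidence degree $m\ge1$ (Jin and Thielscher 2007), with $g(\tau)=\max(\tau,0)+m$;
- Spohn's conditionalization with a fixed parameter $m\ge1$, with $g(\tau)=m$.

These operators are all moderate, whereas the one with $g(\tau)=2^{|\tau|}$ is not. Conversely, a moderate operator need not follow a rule. Its choice of firmness may depend on all of $\kappa$ and on the syntax of $\alpha$. Operators in either class need not be computable.

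A *revision program* is a finite flowchart with one variable $\kappa$. Its instructions are revisions $\kappa\leftarrow\kappa\star\alpha$ by fixed contingent formulas, branches on whether a fixed world lies in $[\![\kappa]\!]$, and a stop instruction. Thus it sees only the current beliefs and never the ranks. A *loop program* has the following special form, which is the form used by Sauerwald and Beierle.

> **Algorithm 1: Loop program**
>
> 1. $\kappa\leftarrow\kappa\star\alpha_1$
> 2. **while** $\omega_{\rm halt}\notin[\![\kappa]\!]$ **do** $\kappa\leftarrow\kappa\star\alpha_2\star\dots\star\alpha_L\star\alpha_1$

**Definition 7.** An operator is *Turing complete via* a revision program $P$ if there are total computable maps $\mathrm{in}$, from numbers to ranking functions, and $\mathrm{out}$, from ranking functions to numbers, with the following property. Started in $\mathrm{in}(x)$, the program $P$ stops if and only if $U(x)$ is defined, and then its final state $\kappa$ satisfies $\mathrm{out}(\kappa)=U(x)$.

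In this case one operator and one program compute every Turing computable function. To run $T$ on $\gamma$, start in $\mathrm{in}(\langle T,\gamma\rangle)$. Below we define $\mathrm{out}$ by formulas, and let it be $0$ wherever these do not give a natural number.

### 4.3 Simulation Machinery

**Gates for rule-based operators.** Fix a firmness rule $g$. Positive integers cannot decrease forever, so we can choose $a\ge1$ with $g(-a)\le g(-a-1)$. Put
$$\begin{gathered}d_b=a+b+g(-a-b)\quad(b=0,1),\qquad \Delta=d_1-d_0,\qquad D=d_0+d_1,\\ s=2a+1,\qquad N=D^2,\qquad n=sD.\end{gathered}\tag{2}$$
Then $\Delta\ge1$, $D\ge s+2\ge5$, $nD=Ns$, $2D<n$ and $D+n<N$.

Every input will have rank $a$ or $a+1$, so only two values of $g$ matter. A ring of *clock worlds* will take turns at rank $0$ to ensure this. Each register $y_i$ is represented by four *register worlds* with ranks
$$\begin{aligned}\kappa(\omega_i^1)&=a+\Delta y_i,&\kappa(\omega_i^3)&=sD-d_1+a+1+\Delta y_i,\\ \kappa(\omega_i^2)&=a+1,&\kappa(\omega_i^4)&=sD-d_0+a.\end{aligned}\tag{3}$$
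The pair $\omega_i^1,\omega_i^2$ tests the register. The pair $\omega_i^3,\omega_i^4$ repeats the test with the opposite outcome, which lets us cancel the side effects of the first test.

**Proposition 8.** *Let $|\Omega|\ge2D^2+4k$. There are ranking functions $\kappa_y$ satisfying (3), computable from $y\in\mathbb N_0^k$, and for each gate a fixed sequence of $2N$ contingent formulas, with the following properties.*

1. *If the gate maps $y$ to $y'\in\mathbb N_0^k$, then revising $\kappa_y$ by the sequence with $\star_g$ yields $\kappa_{y'}$.*
2. *If the gate tests $y_i$, then after the first of these revisions $\omega_i^2$ has rank $0$ if and only if $y_i>0$. This revision preserves the rank difference of $\omega_l^1$ and $\omega_l^2$ for every $l$.*

*Proof.* Let the gate be $y_j\leftarrow y_j\pm z$, where $z=[y_i>0]$.

*Steps and levels.* We group the revisions into *slots* $t=0,\dots,N-1$, each with two *steps* $(t,1)$ and $(t,2)$. Slots $0$ and $D$ are *test slots*, and the others are *idle*. Put $z_0=z$, $z_D=1-z$, and $z_t=0$ for idle $t$.

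The *level* is $0$ initially, $st+a+z_t$ at step $(t,1)$, and $s(t+1)$ at step $(t,2)$. So each step increases the level by $a+b$ for some $b\in\{0,1\}$, and we call $d_b$ the *gain* of that step. The two gains in slot $t$ are $d_{z_t}$ and $d_{1-z_t}$, and their sum is $D$.

We specify the input of a step by its non-models, which we call *raised*. The models are said to *stay*. The *height* of a world is its start rank plus the gains of the steps at which it has been raised so far. We will prove:

> $(*)$ At every step, the least height of a staying world equals the level of that step.

Given $(*)$, induction shows that after every step the rank of a world is its height minus the level. Indeed, at a step that increases the level by $a+b$, the input has rank $a+b>0$. It is therefore contingent and has firmness $-a-b$. By (1), staying worlds lose $a+b$ in rank, and raised worlds gain $g(-a-b)=d_b-(a+b)$.

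*The schedule.* There is a clock world $\omega_t^{\rm end}$ for every slot $t$, and a clock world $\omega_t^{\rm mid}$ for every idle slot $t$. With the register worlds, these are $2N-2+4k$ worlds. For clock worlds, slot numbers are read modulo $N$. The test slots are not cyclically adjacent, so for each idle $t$ we can fix an idle slot $t'\in\{t+D,t+D+1\}$. The following schedule does not depend on $y$.

| Worlds | Raised in | Total gain |
|---|---|---|
| $\omega_t^{\rm end}$ | slots $t+1,\dots,t+n$ | $nD$ |
| $\omega_t^{\rm mid}$ | slots $t,\dots,t+n$, except steps $(t,1)$, $(t',2)$ | $nD$ |
| $\omega_i^1,\omega_i^2$ | slots $0,\dots,n$, except steps $(0,1)$, $(D,1)$ | $nD$ |
| $\omega_i^3,\omega_i^4$ | steps $(0,2)$, $(D,2)$ and slots $D+1,\dots,D+n-1$ | $nD$ |
| $\omega_j^1,\omega_j^3$, for sign $+$ | slots $0,\dots,n$, except steps $(D,1)$, $(2D,1)$ | $nD+\Delta z$ |
| $\omega_j^1,\omega_j^3$, for sign $-$ | slots $0,\dots,n$, except steps $(D,2)$, $(2D,2)$ | $nD-\Delta z$ |
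| other register worlds | slots $0,\dots,n-1$ | $nD$ |

In each of rows two to four, the gains of the two named steps sum to $D$. In row five they sum to $d_{1-z}+d_0=D-\Delta z$, and in row six to $d_z+d_1=D+\Delta z$. This gives the last column. The final level is $Ns=nD$. So, given $(*)$, every world returns to its start rank, except that $\omega_j^1$ and $\omega_j^3$ move by $\pm\Delta z$, as (3) requires.

*Start ranks of the clock worlds.* For the clock worlds, continue the steps periodically in both directions, with the level growing by $Ns$ per period. A clock world is raised at both steps of a test slot or at neither. Hence its gain in each slot is independent of the gate and of $z$, and its gain per period is $Ns$.

We can therefore fix integer start ranks, independent of the gate and of $y$, such that at the beginning of every slot $u\equiv t\pmod N$ the world $\omega_t^{\rm end}$ has height $s(u+1)$ and the world $\omega_t^{\rm mid}$ has height $su+a$. Together with (3), this defines $\kappa_y$. We check below that it is a ranking function.

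*Proof of $(*)$.* The following four cases cover all occasions on which a world stays. Recall that the levels increase.

(i) After slot $t+n$, the world $\omega_t^{\rm end}$ stays up to and including step $(t+N,2)$, and its height is the level of that step. The same holds for $\omega_t^{\rm mid}$ and step $(t+N,1)$. So during these stays neither world is below the level. Also, the level is attained at every step other than $(0,1)$ and $(D,1)$.

(ii) At step $(0,1)$, the lesser height of $\omega_i^1$ and $\omega_i^2$ is $\min(a+\Delta y_i,a+1)=a+z$, which is the level. The worlds $\omega_i^3$ and $\omega_i^4$ have height at least $a+1$. At step $(0,2)$ they gain $d_{1-z}$ and reach the heights
$$sD+a+1+\Delta(y_i-z)\qquad\text{and}\qquad sD+a+\Delta(1-z).$$
They then stay up to and including step $(D,1)$. The lesser of these heights is $sD+a+1-z$, which is the level of that step.

(iii) The remaining excepted steps are $(t',2)$ in row two, $(D,1)$ in row three, and those in rows five and six. In each case, the world had height at least $st$ at the beginning of the first slot $t$ listed in its row. The excepted step lies in a slot $t+r$ with $r\ge D$, and the world has missed at most one step before it. Since $D\ge s+2$ and $r-1\ge s$, its height is at least
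$$st+(r-1)D\ \ge\ st+(r-1)s+2s\ =\ s(t+r+1).$$
This is at least the level of either step of slot $t+r$.

(iv) After it is raised for the last time, a register world has height $Ns$ plus the rank that (3) prescribes for $y'$. This is at least the final level.

This proves $(*)$. Cases (i) and (iii) apply to the clock worlds throughout the periodic continuation, and a raised world gains more than the level does. Hence clock worlds are never below the level, and their start ranks are non-negative. The world $\omega_{N-1}^{\rm end}$ has start rank $0$, and the ranks in (3) are positive. So $\kappa_y$ is a ranking function, and Claim 1 follows.

After step $(0,1)$, the world $\omega_i^2$ has rank $1-z$. At that step, $\omega_l^1$ and $\omega_l^2$ both stay if $l=i$ and are both raised otherwise. This gives Claim 2. ∎

**Transfers for moderate operators.** Now let $\star$ be conditionalizing and $B$-moderate. We use only the following consequence of (1):

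> (M) If $\alpha\notin\mathrm{Bel}(\kappa)$ and $\kappa(\alpha)\le B$, then revision by $\alpha$ lowers all models by $\kappa(\alpha)$ and raises all non-models by a common amount in $\{1,\dots,B\}$.

The amounts are unknown to the program, as in dense-choice counter machines (Bouchy, Finkel, and San Pietro 2009), and our simulation must succeed for every choice of them. The idea is to make the amount raised by one revision the amount lowered by the next. The errors then telescope.

We use two *pivot* worlds and six *storage* worlds. A ranking function is *normal* if one pivot is the only world of rank $0$ and the other pivot has rank at most $B$. Let $S^-\ne\emptyset$ and $S^+$ be disjoint sets of storage worlds, and let $S^0$ contain the remaining ones.

> **Algorithm 2: Transfer$(S^-,S^+)$**
>
> Let $p_0$ be the pivot of rank $0$ and $p_1$ the other pivot.
>
> 1. Revise alternately by $\varphi(\{p_1\}\cup S^-)$ and $\varphi(\{p_0\}\cup S^-\cup S^0)$, beginning with the former. Stop as soon as a world of $S^-$ has rank $0$, and report the worlds of $S^-$ that do.
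> 2. Revise by $\varphi(\{p_0,p_1\})$.
> 3. If both pivots have rank $0$, revise by $\varphi(\{p_0\})$.

This is a revision program, and it does not mention $B$. The corresponding *ideal transfer* acts on vectors indexed by the storage worlds. It takes the least entry $\mu$ on $S^-$, subtracts $\mu$ on $S^-$, and adds $\mu$ on $S^+$.

**Proposition 9.** *Started in a normal $\kappa$, Algorithm 2 stops in a normal ranking function and reports the worlds of $S^-$ of least $\kappa$-rank. The final rank of each storage world differs by at most $4B$ from the result of the ideal transfer.*

*Proof.* Let $e_0=\kappa(p_1)$ and $\mu=\min_{\omega\in S^-}\kappa(\omega)$. Let $e_i$ be the amount by which the $i$-th revision raises its non-models, and put $E_i=e_0+\dots+e_{i-1}$. We claim that if Line 1 has not stopped after $i$ revisions, then $e_0,\dots,e_i\in\{1,\dots,B\}$ and

- $p_{i\bmod2}$ has rank $0$ and the other pivot has rank $e_i$;
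- each $\omega\in S^-$ has rank $\kappa(\omega)-E_i\ge1$;
- each $\omega\in S^+$ has rank $\kappa(\omega)+e_1+\dots+e_i$;
- each $\omega\in S^0$ has rank $\kappa(\omega)$ for even $i$ and rank $\kappa(\omega)+e_i$ for odd $i$.

This holds for $i=0$. Suppose it holds for $i$. The next input excludes the pivot of rank $0$ and includes the other pivot. It includes $S^0$ only for odd $i$, when those worlds have rank above $e_i$. So the input is not believed, its rank is $r=\min(e_i,\mu-E_i)\le B$, and (M) applies. If $e_i<\mu-E_i$, the claim follows for $i+1$.

As $E_i$ increases strictly, eventually $r=\mu-E_i\le e_i$. Line 1 stops after that revision, and the ranks are then:

- $\kappa(\omega)-\mu$ on $S^-$, so the report is correct;
- $\kappa(\omega)+\mu+(e_i-r)+(e_{i+1}-e_0)$ on $S^+$;
- $\kappa(\omega)+e_i-r$ or $\kappa(\omega)+e_{i+1}$ on $S^0$;
- $e_i-r$ and $e_{i+1}$ on the pivots.

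Thus the error is at most $2B$, and both pivots have rank at most $B$.

A storage world now has rank $0$, so (M) applies in Line 2. Afterwards all storage worlds have positive rank, one pivot has rank $0$, and the other has rank at most $B$. If the pivots are tied, (M) applies in Line 3 and separates them by at most $B$. The result is normal, and these two lines add at most $2B$ to the error. ∎

### 4.4 Main Theorem

**Theorem 10.**

*(a) Let $g$ be any firmness rule, let $D$ be as in (2), and let $2^{|\Sigma|}\ge2D^2+4k$. Then $\star_g$ is Turing complete via a loop program.*

*(b) Let $|\Sigma|\ge3$. There is one revision program via which, for every $B$, every $B$-moderate conditionalizing operator is Turing complete. The map $\mathrm{in}$ depends on the operator only through $B$, and $\mathrm{out}$ does not depend on it.*

*(c) Let $|\Sigma|\ge2$ and let $g$ be constant on the negative integers. Then $\star_g$ is Turing complete via a revision program.*

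*Proof.* (a) Replace each gate of the sequence $G$ from Proposition 5 by its formulas from Proposition 8, obtaining $\alpha_1,\dots,\alpha_L$. Let $\mathrm{in}(x)=\kappa_y$, where $y$ lists the start values for $x$. Run Algorithm 1 with $\omega^2_{\rm halt}$ as the halting world.

By Claim 1 of Proposition 8, each pass through $\alpha_1,\dots,\alpha_L$ executes $G$ once. The first gate tests $y_{\rm halt}$. So by Claim 2, the program stops after a revision by $\alpha_1$ exactly when $y_{\rm halt}>0$. By Proposition 5, this happens at some point if and only if $U(x)$ is defined. By Claim 2 and (3), the final state then satisfies
$$\mathrm{out}(\kappa):=\frac{\kappa(\omega^1_{\rm out})-\kappa(\omega^2_{\rm out})+1}{\Delta}=U(x).$$

(b) Divide the storage worlds into *data worlds* $X_0,\dots,X_3$ and *scratch worlds* $V,V'$. For data worlds $X\neq Y$, we define two subroutines by listing the arguments of successive transfers:
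$$\begin{aligned}\mathrm{Double}(X):&\quad(\{V\},\emptyset),\ (\{V'\},\emptyset),\ (\{X\},\{V,V'\}),\ (\{V\},\{X\}),\ (\{V'\},\{X\});\\ \mathrm{Compare}(X,Y):&\quad(\{V\},\emptyset),\ (\{X,Y\},\{V\}),\ (\{V\},\{X,Y\}).\end{aligned}$$
With ideal transfers, Double doubles the entry of $X$ and preserves the other data entries, and Compare preserves all data entries. This holds whatever the initial scratch entries are.

An ideal transfer is $2$-Lipschitz in the maximum norm. By Proposition 9, each subroutine therefore deviates from its ideal result by at most
$$4B(1+2+4+8+16)=124B.$$
The first transfer of Compare treats $X$ and $Y$ alike and so preserves their rank difference. Hence the second transfer correctly reports which of them had the smaller rank.

We simulate a deterministic machine with counters $c_1,c_2,c_3$ that computes $U$, keeping its state in the flowchart. Let $K=2^{14}B$. The rank of $X_j$ will be close to $K2^{\nu_j}$, where the exponents satisfy
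$$\nu_j-\nu_0=2c_j-1\qquad(j=1,2,3).\tag{4}$$
Initially $(\nu_0,\nu_1,\nu_2,\nu_3)=(1,2x,0,0)$. In $\mathrm{in}(x)$, each $X_j$ has rank exactly $K2^{\nu_j}$, one pivot has rank $0$, and the other three worlds have rank $1$. Each call of $\mathrm{Double}(X_j)$ increases $\nu_j$ by one.

A step of the machine is simulated as follows.

- For $c_j{+}$, double $X_j$ twice.
- For $c_j{-}$, double each of the other three data worlds twice.
- For a test of $c_j$, call $\mathrm{Compare}(X_j,X_0)$, and take the branch $c_j=0$ if and only if $X_j$ had the smaller rank.

In every case, finish by doubling all four data worlds. This preserves (4) and uses at most ten subroutine calls. Because of the final doublings, all exponents are at least $t$ during machine step $t=0,1,2,\dots$

Consider the relative errors $\varepsilon_j=|\kappa(X_j)/(K2^{\nu_j})-1|$, which are initially $0$. An ideal doubling does not change them. Hence a call during step $t$ increases each of them by at most $124B/(K2^t)$. Between calls we thus always have
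$$\varepsilon_j\le\sum_{t\ge0}\frac{10\cdot124\,B}{K2^t}=\frac{2480}{16384}<\frac14 .$$
By (4), the ratio $\kappa(X_j)/\kappa(X_0)$ is then within a factor $5/3$ of $2^{2c_j-1}$, so
$$4^{c_j-1}<\frac{\kappa(X_j)}{\kappa(X_0)}<4^{c_j}.$$
In particular, $\kappa(X_j)<\kappa(X_0)$ holds exactly when $c_j=0$, and every test is answered correctly. The program stops exactly when the machine halts, and then
$$\mathrm{out}(\kappa):=\big\lceil\log_4\big(\kappa(X_1)/\kappa(X_0)\big)\big\rceil=U(x).$$

(c) Let $m$ be the value of $g$ on the negative integers. We simulate the machine of Proposition 3 with worlds $p_0,p_1,X_1,X_2$ of ranks $0$, $m$, $(2c_1+1)m$, $(2c_2+1)m$.

Each machine step takes two revisions. The first input has $p_1$ but not $p_0$ as a model, and the second has $p_0$ but not $p_1$. The world $X_j$ is a model of neither input if the step is $c_j{+}$, of both if it is $c_j{-}$, and of only the first otherwise.

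Since empty counters are not decremented, both inputs have rank $m$. So each revision lowers its models by $m$ and raises its non-models by $m$, and the counters are updated correctly. In a test step, $X_j$ has rank $0$ between the two revisions exactly when $c_j=0$, and the program branches on this. We start with $(c_1,c_2)=(2^x,0)$ and read off $U(x)=\log_2c_1$ at the end. ∎

The proof of (b) uses nothing beyond (M). It therefore remains valid if an adversary who knows the whole history chooses each firmness.

The assumptions of Theorem 10 cannot simply be omitted.

**Proposition 11.** *Over every signature there are AGM revision operators of the following two kinds that satisfy (DP1)–(DP4) and are not Turing complete via any revision program:*

1. *a conditionalizing operator;*
2. *a $1$-moderate operator that follows a firmness rule.*

*If $|\Sigma|=1$, no AGM revision operator is Turing complete via a revision program.*

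*Proof.* Suppose that the order of the worlds after a revision is determined by their prior order and the input. Then the pair consisting of the current instruction and the current order evolves deterministically in a finite set. So it is decidable whether a fixed program stops from $\mathrm{in}(x)$, and the operator is not Turing complete. This covers $|\Sigma|=1$, where a contingent input determines the posterior order.

For the first kind, use (1) with $e=1+\max_\omega\kappa(\omega)$. On orders, this is lexicographic revision (Nayak 1994). It satisfies (DP1)–(DP4) by Proposition 2.

For the second kind, leave $\kappa$ unchanged if $\alpha$ is believed. Otherwise, give rank $0$ to the least-ranked models of $\alpha$ and add $1$ to all other ranks. This operator follows the rule $g(\tau)=\max(\tau,1)$ and is $1$-moderate. On orders, it is natural revision (Boutilier 1996), which satisfies (DP1)–(DP4). ∎

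Darwiche and Pearl's operator satisfies (DP1)–(DP4) and falls under all three parts of Theorem 10. Sauerwald and Beierle use it only for the revisions that their simulation never performs.

**Observation.** *Over a fixed, sufficiently large finite signature, Darwiche and Pearl's own operator computes every Turing computable function under one periodic sequence of inputs.*

## 5 Conclusion

Turing completeness of iterated revision does not depend on placing a machine inside the operator. Every conditionalizing operator that follows a firmness rule is Turing complete under a fixed loop of inputs, once the signature is large enough for the rule. Over three variables, all moderate conditionalizing operators are Turing complete under one common branching program.

Three questions remain open. Can the signature in Theorem 10(a) be chosen independently of the rule? Do two variables suffice in Theorem 10(b)? Can a single loop program serve all $B$-moderate conditionalizing operators for $B\ge2$?
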